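\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Cs}{\mathcal{C}}

\begin{document}

\title{A Short Proof of the Verifier Net Criterion for Strong Detectability of Bounded Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A labeled Petri net is strongly detectable when every sufficiently long observation identifies its marking. Lan, Tong, Seatzu and Guo characterized this property on the basis reachability graph of a verifier net. We give a short, self-contained proof of their theorem in its original setting: the net is bounded and deadlock free, and its unobservable subnet is acyclic and, as they tacitly assume, has no transition without arcs. The proof never follows a firing sequence of the verifier net. We also show that their companion condition for periodically strong detectability is necessary but not sufficient, and we prove a corrected criterion under the same assumptions.
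\end{abstract}

\begin{IEEEkeywords}
Detectability, labeled Petri nets, basis markings, verifier net.
\end{IEEEkeywords}

\section{Introduction}

Detectability asks whether the output of a discrete event system eventually reveals its state. Shu, Lin and Ying \cite{SLY} introduced its strong, weak and periodic forms for automata. Shu and Lin \cite{SL} tested the two strong forms in polynomial time with a structure called the detector. Zhang and Giua \cite{ZG} composed an automaton with itself, which reduces strong detectability to a pumping argument; see also \cite[Thm.~2.2]{Zunified}.

For labeled Petri nets, Masopust and Yin \cite{MY} proved strong detectability decidable by means of a twin plant. For bounded nets with an acyclic unobservable subnet, Lan, Tong, Seatzu and Guo \cite{LTSG} combined verifier nets \cite{CGLS} with basis markings \cite{CGPS}. Their main result, \cite[Thm.~4.2]{LTSG}, characterizes strong detectability on the basis reachability graph (BRG) of the verifier net (VN). It is reached through six lemmas and two propositions about the VN, on top of the quoted basis marking theorem of \cite{CGPS}. The shortest alternative we can assemble from the literature has three stages. One matches firing sequences of the VN with pairs of firing sequences of the system, as in \cite{MY,ZG}, applies the basis marking theorem to the VN, and pumps.

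In this paper we prove that theorem from the definitions, under assumptions A1--A3 of Section~\ref{sec:det}. Our treatment differs from these routes in three ways. 1) The matching of firing sequences disappears. The inequalities that define the BRG of the VN split into two independent blocks, so this graph is the product of the BRG of the system with itself. 2) No theorem on basis markings is assumed. What we need is one invariant of the original net, checked by one identity. 3) These two facts show that the BRG of the VN accepts exactly the ambiguous observations. The theorem is then the classical test for an automaton to accept a finite language \cite{RS}.

A second theorem, \cite[Thm.~4.6]{LTSG}, concerns periodically strong detectability. It cannot be proved as stated, because a net with three places refutes its ``if'' part. We prove its ``only if'' part and a corrected equivalence.

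Several ingredients are known, and we reprove them so that no work is hidden. Lemma~\ref{lem:fire} is the state equation theorem for acyclic nets \cite{Murata}. Invariant \eqref{eq:inv} is one inclusion of the basis marking theorem, and the idea behind it, postponing unobservable firings, belongs to that theory \cite{CGPS}. Twin constructions on a BRG have been used before, for instance in \cite{CFML}. Our corrected periodic criterion adapts Zhang's extended self-composition and backward argument \cite{Zperiodic}, which build on the detector. A detector criterion on the BRG, for an unknown starting marking, is in \cite{LTGS}. All comments on \cite{LTSG} refer to its arXiv text. We have not consulted the later journal paper \cite{LTS} and claim no priority over it.

Section~\ref{sec:pre} fixes the notation and assumptions. Section~\ref{sec:vn} determines the structure and language of the BRG of the VN. Section~\ref{sec:ver} derives the detectability criteria, and Section~\ref{sec:con} concludes. The whole proof of the main result consists of Lemmas~\ref{lem:fire} and~\ref{lem:square}, Proposition~\ref{prop:lang} and Theorem~\ref{thm:sd}.

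\section{Preliminaries and Background}\label{sec:pre}

\subsection{Automata}

In a nondeterministic automaton $(X,E,f,x_0)$, we write $f(x,w)$ for the set of endpoints of the paths that start at $x\in X$ and carry the label $w\in E^*$. A \emph{cycle} is a closed path with at least one edge. It is \emph{simple} if only its first and last states coincide. The states on a cycle count as reachable from it.

\subsection{Petri Nets}

A \emph{labeled Petri net} (LPN) system $G=(N,M_0,E,\ell)$ has a finite net $N=(P,T,Pre,Post)$, an initial marking $M_0\in\mathbb{N}^P$ and a labeling $\ell:T\to E\cup\{\varepsilon\}$, extended to sequences by concatenation. Put $C=Post-Pre$. A transition $t$ is enabled at $M$ when $M\ge Pre(\cdot,t)$, and firing it gives $M+C(\cdot,t)$. We write $M[\sigma\rangle M'$ when the sequence $\sigma$ can fire at $M$ and leads to $M'$. The system is \emph{bounded} if finitely many markings are reachable from $M_0$, and \emph{deadlock free} if each of them enables a transition.

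The unobservable transitions, those labeled $\varepsilon$, form the set $T_u$, and $T_o=T\setminus T_u$. Deleting $T_o$ leaves the \emph{unobservable subnet}, with incidence matrix $C_u$. It is \emph{acyclic} if its arcs form no directed cycle. For $\sigma\in T_u^*$, the vector $\pi(\sigma)\in\mathbb{N}^{T_u}$ counts the occurrences of each transition. The letters $y,z$ always denote vectors in $\mathbb{N}^{T_u}$, ordered componentwise.

The markings consistent with a word $w$ form the set
\[
\Cs(w)=\{M\mid M_0[\sigma\rangle M\text{ for some $\sigma$ with }\ell(\sigma)=w\}.
\]
We call $w$ \emph{ambiguous} if $|\Cs(w)|\ge2$.

\subsection{Basis Markings}\label{sec:basis}

This subsection applies to any LPN system with an acyclic unobservable subnet.

\begin{definition}
For $t\in T_o$, let $Y(M,t)$ be the set of vectors $\pi(\sigma)$ such that $\sigma\in T_u^*$ and $\sigma t$ can fire at $M$. The \emph{BRG} is the nondeterministic automaton generated from the initial state $M_0$ by the edges
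\[
M\xrightarrow{\ \ell(t)\ }M+C_uz+C(\cdot,t),
\]
where $t\in T_o$ and $z$ is minimal in $Y(M,t)$. Its states are the \emph{basis markings}. We set $\alpha(M)=1$ if $M+C_uy\ge0$ for some $y\ne0$, and $\alpha(M)=0$ otherwise. \hfill$\diamond$
\end{definition}

In \cite{LTSG} a state is written $(M,\alpha(M))$. We identify it with $M$.

\begin{lemma}\label{lem:fire}
If $M$ is a marking and $M+C_uy\ge0$, then some $\sigma\in T_u^*$ with $\pi(\sigma)=y$ can fire at $M$.
\end{lemma}

\begin{IEEEproof}
By acyclicity, we can order $T_u$ so that the transitions that put tokens into any given place come strictly before those that take tokens from it. Fire them in this order, each $t$ exactly $y(t)$ times. Every place receives all its deposits before its first withdrawal. By hypothesis, its initial tokens and its deposits cover all its withdrawals.
\end{IEEEproof}

Since $Pre(\cdot,t)\ge0$, it follows that
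\begin{equation}\label{eq:Y}
Y(M,t)=\{y\mid M+C_uy\ge Pre(\cdot,t)\}.
\end{equation}

\subsection{Detectability}\label{sec:det}

From now on, $G$ satisfies the following assumptions.
\begin{itemize}
\item[A1)] $G$ is bounded and deadlock free.
\item[A2)] Its unobservable subnet is acyclic.
\item[A3)] Every unobservable transition has at least one arc.
\end{itemize}
By A2 and A3, firing an unobservable transition always changes the marking.

Assumptions A1 and A2 are explicit in \cite{LTSG}. Assumption A3 is used tacitly in the proof of \cite[Lem.~3.8]{LTSG}, and the theorem is false without it. To see this, take one marked place with an observable self-loop and add an unobservable transition without arcs. The marking is always known, yet $\alpha=1$ on a cycle.

Let $L^\omega(G)$ be the set of infinite sequences that can fire at $M_0$, and let $\preceq$ mean ``is a finite prefix of''.

\begin{definition}\label{def:sd}
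$G$ is \emph{strongly detectable} if there is $K\in\mathbb{N}$ such that $|\Cs(\ell(\sigma'))|=1$ whenever $\sigma'\preceq\sigma\in L^\omega(G)$ and $|\ell(\sigma')|\ge K$. \hfill$\diamond$
\end{definition}

\begin{definition}\label{def:psd}
$G$ is \emph{periodically strongly detectable} if there is $K\ge1$ such that, whenever $\sigma'\preceq\sigma\in L^\omega(G)$, some $\sigma''$ satisfies $\sigma'\sigma''\preceq\sigma$, $|\ell(\sigma'')|<K$ and $|\Cs(\ell(\sigma'\sigma''))|=1$. \hfill$\diamond$
\end{definition}

The formula in \cite{LTSG} has an implication in place of the last ``and'', which taken literally would hold for every system. Definition~\ref{def:psd} is the standard meaning \cite[Def.~2]{Zperiodic}.

\section{Analysis by Verifier Nets}\label{sec:vn}

\subsection{Verifier Net}

The VN of $G$ is an LPN system $V$ on two disjoint copies of $P$. Its markings are pairs $(M',M)$, and it starts at $(M_0,M_0)$. Each $t\in T_u$ gives two unobservable transitions of $V$, one acting as $t$ on the first copy and one acting as $t$ on the second. Each pair $t',t\in T_o$ with $\ell(t')=\ell(t)$ gives a transition $(t',t)$ with that label, acting as $t'$ on the first copy and as $t$ on the second.

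The unobservable subnet of $V$ consists of two disjoint copies of that of $G$. It is therefore acyclic, and Section~\ref{sec:basis} applies to $V$.

\subsection{Structure of the BRG}

Let $B=(X,E,f,x_0)$ be the BRG of $V$. Let $g$ be the transition function of the BRG of $G$, and put $S(w)=g(M_0,w)$. Each edge of a BRG is realized by a firing sequence with the same label, so
\begin{equation}\label{eq:sub}
S(w)\subseteq\Cs(w).
\end{equation}

\begin{lemma}\label{lem:square}
For every $w\in E^*$ we have $f(x_0,w)=S(w)\times S(w)$. Moreover, $\alpha(M',M)=\max\{\alpha(M'),\alpha(M)\}$.
\end{lemma}

\begin{IEEEproof}
For $V$, the inequality in \eqref{eq:Y} splits into one inequality for each copy, with no common unknown. Hence
\[
Y\big((M',M),(t',t)\big)=Y(M',t')\times Y(M,t).
\]
A pair is minimal in this product exactly when both entries are minimal. Thus $f((M',M),e)=g(M',e)\times g(M,e)$ for $e\in E$, and induction on $|w|$ gives the first claim. The inequality defining $\alpha$ splits in the same way, and each half has the zero solution. This gives the second claim.
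\end{IEEEproof}

In particular $X$ is finite, by \eqref{eq:sub} and boundedness. Call a state $(M',M)\in X$ \emph{bad} if $M'\ne M$ or $\alpha(M',M)=1$.

\begin{proposition}\label{prop:lang}
Under A1--A3, a word $w$ is ambiguous if and only if $f(x_0,w)$ contains a bad state.
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:square}, the second condition says that $S(w)$ contains two distinct markings or a marking with $\alpha=1$.

(If) In the first case, use \eqref{eq:sub}. In the second, Lemma~\ref{lem:fire} shows that some $M\in S(w)\subseteq\Cs(w)$ enables an unobservable transition. Firing it gives another element of $\Cs(w)$.

(Only if) We claim that $M_0[\sigma\rangle M$ implies
\begin{equation}\label{eq:inv}
M=M_b+C_uy\quad\text{for some $M_b\in S(\ell(\sigma))$ and some $y$.}
\end{equation}
For the empty sequence, take $M_b=M_0$ and $y=0$. Suppose that \eqref{eq:inv} holds and that $t$ fires next. If $t\in T_u$, increase $y(t)$ by one. If $t\in T_o$, then $y\in Y(M_b,t)$ by \eqref{eq:Y}. Choose a minimal element $z\le y$ of $Y(M_b,t)$. Then
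\[
M+C(\cdot,t)=\big[M_b+C_uz+C(\cdot,t)\big]+C_u(y-z),
\]
and the bracket lies in $S(\ell(\sigma t))$. This proves the claim.

Now let $w$ be ambiguous. If no marking of $S(w)$ has $\alpha=1$, then $M\ge0$ forces $y=0$ in \eqref{eq:inv} whenever $\ell(\sigma)=w$. So $\Cs(w)\subseteq S(w)$, and $S(w)$ contains two distinct markings.
\end{IEEEproof}

Put plainly, if its bad states are taken as accepting, $B$ accepts exactly the ambiguous words.

\section{Verification of Detectability}\label{sec:ver}

\subsection{Strong detectability}

\begin{theorem}[{\cite[Thm.~4.2]{LTSG}}]\label{thm:sd}
Let $G$ satisfy A1--A3, and let $B$ be the BRG of its VN. Then $G$ is strongly detectable if and only if every state $(M',M)$ reachable from a cycle of $B$ has $M'=M$ and $\alpha(M',M)=0$. In that case one can take $K=|X|$.
\end{theorem}

\begin{IEEEproof}
(If) A path with at least $|X|$ edges repeats a state, so its endpoint is reachable from a cycle and is not bad. By Proposition~\ref{prop:lang}, no word of length at least $|X|$ is ambiguous.

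(Only if) Suppose that a bad state is reachable from a cycle. Go from $x_0$ to the cycle, around it any number of times, and on to the bad state. By Proposition~\ref{prop:lang}, the labels of these paths are arbitrarily long ambiguous words. Each is the label of a firing sequence of $G$, which extends to an infinite one by deadlock freedom. So no $K$ satisfies Definition~\ref{def:sd}.
\end{IEEEproof}

This completes the proof of the main result.

\subsection{Periodically strong detectability}

Algorithm~2 of \cite{LTSG} calls a state $x$ \emph{marked} if it is not bad and lies on a simple cycle for which $f(x^+,v)=\{x\}$. Here $x^+$ follows $x$ on the cycle, and $v$ labels the part of the cycle from $x^+$ to $x$. Theorem~4.6 of \cite{LTSG} asserts that $G$ is periodically strongly detectable if and only if every simple cycle of $B$ contains a marked state. The ``if'' part is false.

\begin{example}\label{ex:counter}
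Take places $p_1,p_2,p_3$, one token in $p_1$, and four observable transitions that move the token as follows:
\[
p_1\xrightarrow{a}p_2,\quad p_1\xrightarrow{a}p_3,\quad
p_2\xrightarrow{b}p_1,\quad p_3\xrightarrow{b}p_2.
\]
Assumptions A1--A3 hold, and $\alpha=0$ everywhere. Write $ij$ for the state $(p_i,p_j)$. The edges of $B$ are
\begin{gather*}
11\xrightarrow{a}22,\,23,\,32,\,33,\\
22\xrightarrow{b}11,\quad 33\xrightarrow{b}22,\quad
23\xrightarrow{b}12,\quad 32\xrightarrow{b}21.
\end{gather*}
There are two simple cycles, $11\to22\to11$ and $11\to33\to22\to11$. Each of them marks the state $11$, since $f(22,b)=f(33,bb)=\{11\}$. The state would also be marked if the test ran around a whole cycle, since $f(11,abb)=\{11\}$. However, for all $k\ge0$,
\[
\Cs((ab)^ka)=\{p_2,p_3\},\qquad \Cs((ab)^{k+1})=\{p_1,p_2\}.
\]
If the token alternates between $p_1$ and $p_2$, every nonempty observation is ambiguous. So $G$ is not periodically strongly detectable. \hfill$\diamond$
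\end{example}

In this example each wrong guess about the marking is soon refuted, but a new one has already appeared by then. To record this, we add edges in the manner of \cite{Zperiodic}.

\begin{definition}
The vertices of the graph $D$ are the bad states of $B$. For $e\in E$, there is an $e$-edge from a bad state $x=(M',M)$ to each bad state in $f(x,e)\cup f((M,M),e)$. \hfill$\diamond$
\end{definition}

Here $(M,M)\in X$ by Lemma~\ref{lem:square}. A \emph{streak} of length $k$ is a list of ambiguous words $w_1,\dots,w_k$ with $w_{i+1}=w_ie_i$ and $e_i\in E$ for $1\le i<k$.

\begin{lemma}\label{lem:streak}
Under A1--A3, $G$ is periodically strongly detectable if and only if the lengths of its streaks are bounded.
\end{lemma}

\begin{IEEEproof}
Every $t\in T_u$ has an input place, since otherwise it would be always enabled and, by A3, make $G$ unbounded. It follows that $\ell(\sigma)$ is infinite for each $\sigma\in L^\omega(G)$. If not, consider the first transition, in the order of Lemma~\ref{lem:fire}, that occurs infinitely often in $\sigma$. Its input places receive only finitely many tokens, a contradiction.

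Hence the condition of Definition~\ref{def:psd} fails for $K,\sigma,\sigma'$ exactly when $\ell(\sigma')$ and the next $K-1$ prefixes of $\ell(\sigma)$ form a streak. Every streak of length $K$ arises in this way, because a firing sequence labeled $w_K$ extends to an infinite one.
\end{IEEEproof}

\begin{proposition}
Under A1--A3, if $G$ is periodically strongly detectable, then every simple cycle of $B$ contains a marked state.
\end{proposition}

\begin{IEEEproof}
Go from $x_0$ to the cycle and follow it forever. By Lemma~\ref{lem:streak}, at some moment after the first full turn the word $w$ read so far is not ambiguous. The current state $x$ is not bad, by Proposition~\ref{prop:lang}. Also $f(x_0,w)=\{x\}$, by \eqref{eq:sub} and Lemma~\ref{lem:square}. The path has just gone from $x^+$ to $x$ reading $v$, so $x\in f(x^+,v)\subseteq f(x_0,w)=\{x\}$.
\end{IEEEproof}

\begin{theorem}\label{thm:psd}
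Let $G$ satisfy A1--A3. Then $G$ is periodically strongly detectable if and only if $D$ has no cycle.
\end{theorem}

\begin{IEEEproof}
(If) Given a streak $w_1,\dots,w_k$, we construct backward a path $x_1,\dots,x_k$ of $D$ with $x_i\in f(x_0,w_i)$. Proposition~\ref{prop:lang} provides $x_k$. Given $x_{i+1}$, choose $x\in f(x_0,w_i)$ with $x_{i+1}\in f(x,e_i)$. If $x$ is bad, put $x_i=x$. Otherwise $x=(M,M)$ for some $M$. Since $w_i$ is ambiguous, $f(x_0,w_i)=S(w_i)\times S(w_i)$ also contains a bad state, so $S(w_i)$ contains some $M'\ne M$. Put $x_i=(M',M)$. In both cases $D$ has an edge from $x_i$ to $x_{i+1}$. As $D$ has no cycle, $k\le|X|$, and Lemma~\ref{lem:streak} applies.

(Only if) Each vertex $x=(M',M)$ of $D$ lies in some $f(x_0,w)$. Any such set also contains $(M,M)$, by Lemma~\ref{lem:square}. So every $e$-successor of $x$ in $D$ lies in $f(x_0,we)$. By Proposition~\ref{prop:lang}, following a cycle of $D$ would give streaks of every length, contrary to Lemma~\ref{lem:streak}.
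\end{IEEEproof}

For Example~\ref{ex:counter}, the graph $D$ contains the cycle $32\xrightarrow{b}21\xrightarrow{a}32$, whose second edge is absent from $B$.

\subsection{Computational complexity analysis}

By Lemma~\ref{lem:square}, $B$ can be computed from the BRG of $G$ without building $V$. By Lemma~\ref{lem:fire}, $\alpha(M)=1$ exactly when $M$ enables an unobservable transition, so computing $\alpha$ needs no integer program. If $G$ has $n$ basis markings, then $B$ and $D$ each have at most $n^2$ vertices and $|E|n^4$ edges. Given the BRG of $G$ and its values of $\alpha$, both criteria can therefore be checked in time $O(|E|n^4)$ using strongly connected components. The cost of constructing that BRG is unchanged.

\section{Conclusion}\label{sec:con}

Under A1--A3, the BRG of the verifier net is the product of the BRG of the system with itself, and its bad states accept exactly the ambiguous observations. The strong detectability criterion of \cite{LTSG} says that this language is finite. The periodic condition of \cite{LTSG} is only necessary, and acyclicity of $D$ is an exact replacement for it.

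\end{document}
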